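# WRONG LABELS THAT PASS FOR PERFECT ONES: A SQUARE LAW FOR BYZANTINE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Byzantine-robust controller is usually judged against the same controller supplied with true agent types. The comparison is informative when the detector is accurate, but an attacker that evades detection makes accuracy unattainable. We ask whether inaccurate labels can instead pass for the true labels of a larger attack, and how much larger that attack must be. The answer is quadratic. In every finite cooperative stochastic game and for every controller, some detector guarantees against $k$ arbitrary attackers the return that perfect labels guarantee against $K$ adaptive attackers, up to $\widetilde O(k/\sqrt K)$. No smoothness, mixing or identifiability is assumed. When agents act in a fixed order, the error is at most $25k/\sqrt K$ for every horizon and population size, and the detector keeps one score per agent. A mean-field game with six states and two actions gives a matching lower bound, which also applies to exact Bayesian inference. In this game, perfect labels withstand any minority of the $N$ agents, while $O(\sqrt N)$ evasive agents defeat every detector.

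## 1 INTRODUCTION

Large cooperative systems often defend against corrupted members in two stages. A detector marks suspicious agents, and a controller routes work around them. Belief over Mean Field (BeMF; Anonymous, 2027) follows this design, with risk scores $p^i$ and a belief-weighted field $\hat\mu\propto\sum_i(1-p^i)\delta_{s^i}$. Its Theorem 4.1 compares the resulting return with $J^{\rm type}$, the return of the same controller under true-type inputs. The bound is the accumulated type-score error times a constant that can grow exponentially with the horizon.

However, the attacker has a say in the type-score error. In Table 5 of that paper, stealth lowers the detector's ROC-AUC from 0.999 to chance, and attackers that deliberately evade the detector are left open. It is therefore unclear whether good performance under perfect labels certifies anything about deployment.

We start from the fact that a controller cannot check its labels. Its return depends only on the joint law of trajectories and labels. If that law could have come from *some* perfectly detected attack, the perfect-label guarantee applies, even when the labelled agents are innocent and the attackers remain unlabelled. This leads to our question: **how many agents must a detector be allowed to accuse before its labels can pass for perfect ones?**

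We show that about $k^2$ accusations are necessary and sufficient against $k$ attackers. Intuitively, a team that can afford a loss of $\delta$ may let each agent do $\delta/k$ damage before accusing it. A cooperative agent does that much damage by chance only by contributing variance $(\delta/k)^2$ to the return. A bounded return has bounded variance, so this happens to about $k^2/\delta^2$ agents, however long the game lasts.

**Contributions.** For agents that act in order, we give a deterministic detector with error $25k/\sqrt K$ that needs neither $k$ nor the attacker's policy (Theorem 4.1). For simultaneous actions, as in BeMF, we obtain the same rate up to the square root of a logarithm from Bayesian risk scores (Theorem 4.2). We then prove that no defense improves on $k/\sqrt K$, even under mean-field interactions (Theorem 5.1).

## 2 Related Work

**Byzantine-robust MARL.** Li et al. (2024) model unknown corruption as a Bayesian game, and BeMF scales this approach through the mean field. Sun & Wang (2026) bound regret across episodes against hidden action overwrites. Manoharan & Pasqualetti (2026) show that a given set of insiders, restricted to divergence $\epsilon$ from honest play, can do damage of order $\sqrt\epsilon$. They also test for such insiders by accumulated value advantages. Our guarantee holds within one episode, for a team that reacts to its labels, with no restriction on stealth.

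**Identifying deviators.** Alon et al. (2022) show that a single deviator from a randomized plan can be blamed after the plan fails. We borrow their minimax step and their use of the factorization of deviations by different players. Closest to Section 4.1 is Lemma 2 of Yin (2026). It monitors running sums of value increments, bounds false alarms by variance, and discards the increment that crosses the threshold. That lemma treats one deviator and one alarm. We treat adaptive coalitions, continue play through many false accusations, and determine how many are needed. Jakobsen (2014) bounds the information a coalition can leak by the rise in posterior suspicion, a principle related to Lemma C.1.

**Distributed protocols.** For deterministic protocols, Byzantine faults can be reduced to benign ones. Randomized protocols need extra machinery because faulty players can bias their coins (Dolev & Gafni, 2016). Statistical blacklisting handles such bias in particular agreement protocols (King & Saia, 2016; Huang et al., 2022). The scale $\sqrt N$ is familiar from collective coin flipping (Ben-Or & Linial, 1985). We know of no earlier reduction from undetected to detected corruptions for arbitrary randomized controllers with a tight exchange rate.

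## 3 Problem Formulation

### 3.1 Byzantine game with labels

There are $N$ agents, $T$ steps, and finite state and action spaces. States and actions are public, and each joint state is drawn from a fixed kernel given the trajectory so far. After the actions of step $t$, a *detector* publishes a set $E_t$ of labelled agents, with $\emptyset=E_0\subseteq E_1\subseteq\cdots$.

A *controller* $\pi$ maps the trajectory and the published labels to a prescribed action distribution $\pi_t^i$ for each agent. Cooperative agents sample their prescriptions independently. A BeMF policy is such a controller, with $p_t^i=\mathbf 1\{i\in E_{t-1}\}$.

The *outcome* is the full trajectory together with the labels. A *return* is any function $R$ from outcomes to $[0,1]$, such as a normalized discounted reward. We call the game *mean-field* if agents move independently by a kernel $P_t(\cdot\mid s^i,a^i,\mu_t,\nu_t)$ and $R$ depends only on the history of the empirical state and action laws $\mu_t,\nu_t$.

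### 3.2 Threat Model

**Assumption 3.1** (Attacker's capability). An attack with budget $k$ seizes sets $B_1\subseteq\dots\subseteq B_T$, with $|B_T|\le k$, and chooses the actions of $B_t$ at step $t$. It may randomize, and it sees the past trajectory, the labels and the current prescriptions. We consider two timings.

- *Simultaneous.* It chooses $B_t$ and their actions without seeing any other action of step $t$.
- *Ordered.* Actions are realized in the order $1,\dots,N$. Before agent $i$ acts, the attacker sees the earlier actions and may seize $i$.

An attack is *static* if it selects $B_1=B_T$ before the first action.

**Assumption 3.2** (Detector's capability). A detector $q$ knows the game and the controller, observes the trajectory, and may randomize. It does not observe $B_t$.

### 3.3 Solution Concept

Fix a timing and budgets $1\le k\le K<N$. Let $J_k(\pi,q)$ be the least expected return over attacks with budget $k$. Let $J_K^{\rm type}(\pi)$ be the least expected return over attacks with budget $K$ when labels are *perfect*, meaning $E_t=B_t$. Under perfect labels, an agent is exposed immediately after its first move for the attacker.

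**Definition 3.1** (Plausible labels). *A controller admits $\Delta$-plausible labels if both of the following hold.*

- **(R)** *For every return $R$, some detector satisfies $J_k(\pi,q)\ge J_K^{\rm type}(\pi)-\Delta$.*
- **(S)** *For every attack with budget $k$, some detector makes the outcome law $\Delta$-close in total variation to that of a perfectly labelled attack with budget $K$.*

In (R), one detector withstands all attacks. In (S), one detector passes all tests.

**Proposition 3.1** (Equivalence). *Conditions (R) and (S) are equivalent. This remains true if the attacks with budget $k$ are restricted to static ones.*

*Proof sketch.* Each direction is one application of the minimax theorem. See Appendix A.

## 4 METHOD

We prove (R) under ordered timing and (S) under simultaneous timing. Both detectors work in epochs and raise their threshold as labels run out.

### 4.1 ADVANTAGE SCORES FOR ORDERED ACTIONS

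A node $z$ lists the trajectory and published labels so far, including any actions already played in the current step. Write $za$ for the node after action $a$. Let $U(z,E)$ be the least expected return from $z$ under perfect labels, when $E$ has already been seized and the total budget is $K$.

The detector evaluates $U$ at its own label set $E$. When an unlabelled agent $i$ plays $a$, it computes
$$\xi=U(za,E)-\sum_{a'}\pi^i_t(a')\,U(za',E),\qquad D^i\leftarrow(D^i-\xi)_+ .\tag{1}$$
It adds $i$ to $E$ if $D^i$ now exceeds the current threshold. Thus $D^i$ is the CUSUM statistic (Page, 1954) of the agent's negative advantages.

Round $K$ down to $2^r$. Epoch $j\le r$ starts with all scores at zero, uses threshold $\lambda_j=8/\sqrt{m_j}$, and ends after $m_j=2^{r-j}$ new labels. No labels are added after epoch $r$.

**Theorem 4.1** (Ordered timing). *For every game, controller and return, this detector satisfies, for all $k\le K$ at once,*
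$$J_k(\pi,q)\ \ge\ J_K^{\rm type}(\pi)-\frac{25k}{\sqrt K}.$$

*Proof sketch.* Each attacker lowers $U$ by at most the threshold before it is labelled. The move that triggers a label costs nothing, because $U$ already allows for a fresh seizure. False labels are paid for by the quadratic variation of the cooperative moves, which stays bounded under attack. See Appendix B.

### 4.2 BAYESIAN SCORES FOR SIMULTANEOUS ACTIONS

Under simultaneous timing, the labels must describe an attacker that does not see the current cooperative actions. Rule (1) can violate this, since whether it labels one agent depends on what others have just played.

Fix an attack. After each step, the detector reads the actions in stages. Its *record* consists of the states, the actions read and the labels assigned so far. All probabilities below are conditional on the record, and $\tau$ is the current threshold.

1. Read the actions of the agents in $E$.
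2. While some $i\notin E$ has risk $\Pr(i\in B_t)>\tau$, label the first such agent and read its action.
3. Let $V$ be the set of unread agents and $P=\bigotimes_{i\in V}\pi_t^i$. Let $w_B=\Pr(B_t\cap V=B)$, and let $Q_B$ be the law of $a_V$ given this event. Read $a_V$ and sample $B$ with probability proportional to $w_BQ_B(a_V)$. With probability $(1-4P(a_V)/Q_B(a_V))_+$ set $C=B$, and otherwise set $C=\emptyset$. Label the agents in $C$.

Epoch $j\ge1$ uses $m_j=K2^{-j-1}$ and $\tau_j=8k/m_j$. It ends after the reading that brings its number of labels to at least $m_j$. Put $\Lambda=k\log(eNT/k)$. The detector stops labelling on entering an epoch with $m_j<48k\Lambda$.

**Theorem 4.2** (Simultaneous timing). *In every game, every controller admits $\Delta$-plausible labels with*
$$\Delta=50\,k\sqrt{\frac{\log(eNT/k)}{K}}.$$
*If the attacks with budget $k$ are static, $NT$ may be replaced by $N$.*

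*Proof sketch.* Stage 3 explains conspicuous joint actions exactly, by blaming a sampled coalition. The remaining deviations are averaged over coalitions that rarely contain any given agent, which reduces their divergence by a factor $\tau$. Both costs are charged to the information gained about the attacker, which totals at most $\Lambda$. See Appendix C.

## 5 Lower Bound

**Environment.** Let $N\ge2K+1$ and $n=2K$. Actions are $\pm1$, and the states are dealer$^\pm$, stand$^\pm$, pool and out. Agent 1 is always the dealer, $n$ agents start in the pool, and the rest are out. Each of $L$ rounds has three steps.

1. *Call.* Each pool agent moves to stand$^+$ with probability $1/n$.
2. *Play.* The dealer and the agents on the stand record their actions in their superscripts.
3. *Vote.* An agent alone on the stand moves out if the mean action of all $N$ agents is positive and at least $K$ others are in the pool. Otherwise everyone on the stand returns to the pool.

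A round is a *trial* if exactly one agent is on the stand. A score $X$ starts at zero and gains the product of the two superscripts at each trial. It freezes on reaching $\pm b$, for a positive integer $b$. Let $G$ be the event that it never freezes. The return will be either $\frac12+\frac X{2b}$ or $\mathbf 1_G$, so the game is mean-field.

**Controller.** The controller $\pi$ plays uniformly except at votes. There it plays $+1$ exactly when $\mu(\text{stand})>0$ and $\hat\mu(\text{stand})=0$. It uses only the clock and BeMF's two fields.

### 5.1 Results

A *defense* is any randomized rule that maps trajectories to prescriptions. This includes every controller with every detector, and the exact posterior over all $2^N$ type profiles.

**Theorem 5.1** (Tightness). *Let $2\le k\le K<N/2$. For suitable $b$ and $L=O(K^3)$, the following hold under either timing.*

*(a) With return $\frac12+\frac X{2b}$, a static simultaneous attack with budget $k$ holds every defense to at most*
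$$J_K^{\rm type}(\pi)-10^{-5}\min\{1,k/\sqrt K\}.$$

*(b) For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $k\ge C_\delta\sqrt K$ and the return is $\mathbf 1_G$, then $J_K^{\rm type}(\pi)\ge1-\delta$, while a static simultaneous attack with budget $k$ holds every defense to at most $\delta$.*

*Proof sketch.* The attacker seizes the dealer and random pool agents, who lose their trials slightly too often. No single attacker is statistically visible, so many avoid expulsion. Their combined drift is of order $k/\sqrt K$ standard deviations of the score. See Appendix D.

### 5.2 Discussions

**One score per agent is enough.** Under ordered timing, Theorems 4.1 and 5.1 determine the worst-case loss as $\Theta(\min\{1,k/\sqrt K\})$ for $2\le k\le K<N/2$. Exact Bayesian inference can improve only the constant.

**The threshold is $\sqrt N$.** Under simultaneous timing, robustness to a constant fraction of perfectly labelled adaptive attackers always transfers to $o(\sqrt{N/\log N})$ static evasive ones. By Theorem 5.1(b), it need not transfer to $C\sqrt N$. Guarantees for a constant attack fraction therefore require further assumptions. Our example has a growing horizon and is not uniformly Lipschitz, so it does not contradict BeMF's theorems.

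## 6 Conclusion

A perfect-label guarantee survives evasive attackers at the price of squaring the attack budget, and this price is unavoidable. Under simultaneous timing, our upper and lower bounds differ by the square root of a logarithm, which we have not removed. The results are information-theoretic. Rule (1) needs one evaluation of $U$ per agent and action at each step, but we do not claim that $U$ or the posterior is easy to compute.

# APPENDIX

## A PROOF OF THE EQUIVALENCE

There are finitely many deterministic detectors and attacks, and randomized ones are mixtures of them. The outcome law $\mathcal L(q,\alpha)$ is bilinear in the detector $q$ and the attack $\alpha$. The outcome laws of perfectly labelled attacks with budget $K$ form a polytope $\mathcal C$.

Assume (S) and fix $R$. Every mixed attack has a reply $q$ with expected return at least $J_K^{\rm type}(\pi)-\Delta$. The minimax theorem gives one detector that achieves this against all attacks, which is (R).

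Assume (R) and fix $\alpha$. Total variation is the largest difference of expectations over $[0,1]$-valued functions. The minimax theorem therefore gives
$$\min_{q,\ \mathcal M\in\mathcal C}\mathrm{TV}(\mathcal M,\mathcal L(q,\alpha))=\max_R\Big(\min_{\mathcal M\in\mathcal C}\mathbb E_{\mathcal M}R-\max_q\mathbb E_{\mathcal L(q,\alpha)}R\Big)\le\Delta .$$
Both arguments apply unchanged to static attacks. □

## B PROOF OF THE ORDERED BOUND

The bound is trivial for $K=1$. Rounding $K$ down can only increase $J_K^{\rm type}$. It thus suffices to prove an error of $17.6k/\sqrt K$ for $K=2^r\ge2$, since $17.6\sqrt2<25$. The detector assigns at most $K-1$ labels in total.

A *move* is a single action or a state draw. For a state draw, let $\xi$ be the change in $U$, which has conditional mean zero. When agent $i$ is about to act, the options of the perfectly labelled attacker give
$$U(za,E\cup\{i\})\ge U(z,E)\ \ \text{for all }a,\qquad \sum_a\pi_t^i(a)U(za,E)\ge U(z,E)\ \ \text{if }i\notin E.$$
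Along the actual play, with $E$ the detector's set, we therefore have two facts.

- A move by a labelled agent does not decrease $U$.
- A move by an unlabelled agent changes $U$ by at least $\xi$. If it triggers a label, then $\xi<0$ and $U$ does not decrease.

Initially $\mathbb EU=J_K^{\rm type}(\pi)$, and at the end $U=R$.

**Lemma B.1** (One epoch). *Condition on the past at the start of an epoch with threshold $\lambda\le1/k$. During the epoch, $U$ falls by at most $k\lambda$ in expectation. The expected number of agents labelled while cooperative is at most $8/\lambda^2$.*

*Proof.* Call a move *fair* if it is a state draw or the action of an unlabelled cooperative agent. The attacker decides whether to seize an agent before it acts. Hence the sum $M$ of $\xi$ over the fair moves of the epoch is a martingale.

Take any interval of moves within the epoch. Consider the moves in it that an agent $i$ makes while seized and unlabelled, excluding one that triggers its label. These are consecutive updates of $D^i$. Each has $\xi\ge D^i_{\rm old}-D^i_{\rm new}$, with both scores in $[0,\lambda]$. Their $\xi$'s therefore sum to at least $-\lambda$. Summing over the seized agents and using the two facts,
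$$U_v-U_u\ \ge\ M_v-M_u-k\lambda\qquad(u\le v).\tag{2}$$
Taking expectations over the whole epoch proves the first claim.

By (2), $Y_v=M_v-\min_{u\le v}M_u$ lies in $[0,2]$. A fair move replaces $Y$ by $(Y+\xi)_+$. Since $|\xi|\le1$,
$$1+(Y+\xi)_+\ \ge\ 1+Y+\xi\ \ge\ 0 .$$
So $(1+Y)^2$ grows in conditional expectation by at least $\mathbb E\xi^2$. It starts at 1 and never exceeds 9, whence $\mathbb E\sum_{\rm fair}\xi^2\le8$.

Freeze each $D^i$ once $i$ has been seized or labelled. The frozen score changes only at fair moves of $i$, where $\mathbb E(D^i-\xi)_+^2\le(D^i)^2+\mathbb E\xi^2$. The final frozen scores thus satisfy $\mathbb E\sum_i(D^i)^2\le8$. Each agent labelled while cooperative contributes more than $\lambda^2$ to this sum. □

*Proof of Theorem 4.1.* Let $j^*$ be the first index with $k\lambda_j>1$, which exists because $m_r=1$. For $j<j^*$ we have $k\le m_j/64$. By Lemma B.1, epoch $j$ assigns at most $m_j/8+k\le m_j/4$ labels in conditional expectation. By Markov's inequality, it is completed with conditional probability at most $1/4$.

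Epoch $j\le j^*$ is therefore reached with probability at most $4^{1-j}$. From the start of epoch $j^*$ onward, $U$ falls by at most $1<k\lambda_{j^*}$. The total expected loss is at most
$$\sum_{j\le j^*}4^{1-j}k\lambda_j\le\frac{8\sqrt2}{1-\sqrt2/4}\cdot\frac k{\sqrt K}\le\frac{17.6\,k}{\sqrt K}.\qquad\square$$

## C PROOF OF THE SIMULTANEOUS BOUND

### C.1 One step

**Lemma C.1** (Averaging over coalitions). *Let $P$ be a product law on a finite product space indexed by $V$. Let $w$ be a law on sets $B\subseteq V$ of size at most $k$, with $\sum_{B\ni i}w_B\le\tau\le1/(2k)$ for every $i$. Let $Q_B=\bar Q_B\otimes P_{V\setminus B}$, where $\bar Q_B$ is any law on the coordinates in $B$. Put*
$$Q=\sum_Bw_BQ_B,\qquad I=\sum_Bw_B\,\mathrm{KL}(Q_B\|Q).$$
*On the support of $P$, put $g_B=\min\{Q_B/P,4\}$, $g=\sum_Bw_Bg_B$ and $\bar g=\mathbb E_Pg$. Then*
$$1-\bar g\le6I,\qquad \mathbb E_P[g\log(g/\bar g)]\le72\tau I,$$
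*where the last expectation is read as zero if $\bar g=0$.*

*Proof.* Treat square roots of laws as unit vectors. Put
$$\rho_B=\langle\sqrt{Q_B},\sqrt P\rangle,\qquad h_B=\|\sqrt{Q_B}-\sqrt P\|^2=2(1-\rho_B),\qquad h=\sum_Bw_Bh_B .$$

*Information controls $h$.* Let $v=\sum_Bw_B\sqrt{Q_B}$. Jensen's inequality, used twice, and Cauchy–Schwarz give
$$I\ge-2\sum_Bw_B\log\langle\sqrt{Q_B},\sqrt Q\rangle\ge-2\log\langle v,\sqrt Q\rangle\ge-\log\|v\|^2\ge1-\|v\|^2 .$$
For disjoint $B,B'$, the product structure gives $\langle\sqrt{Q_B},\sqrt{Q_{B'}}\rangle=\rho_B\rho_{B'}\le\rho_B$. For each $B$, the sets disjoint from it have weight at least $1-k\tau\ge1/2$. Hence
$$I\ge\sum_{B,B'}w_Bw_{B'}\big(1-\langle\sqrt{Q_B},\sqrt{Q_{B'}}\rangle\big)\ge\frac h4.\tag{3}$$

*The truncated mass.* The inequality $x^2-4y^2\le\frac43(x-y)^2$ is equivalent to $(x-4y)^2\ge0$. Applying it pointwise and using (3),
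$$1-\bar g=\sum_Bw_B\sum_a(Q_B(a)-4P(a))_+\le\tfrac43h\le6I.\tag{4}$$

*The remaining mass.* We use the variance-drop argument (see Madiman & Barron, 2007). Write the orthogonal Hoeffding decomposition under $P$ as $g_B=\sum_{S\subseteq B}g_B^S$. For $S\neq\emptyset$, the sets containing $S$ have weight at most $\tau$. By Cauchy–Schwarz,
$$\operatorname{Var}_Pg=\sum_{S\ne\emptyset}\mathbb E_P\Big(\sum_{B\supseteq S}w_Bg_B^S\Big)^2\le\tau\sum_Bw_B\operatorname{Var}_Pg_B .$$
Since $g_B\le4$, we have both $\operatorname{Var}_Pg_B\le4\,\mathbb E_Pg_B$ and
$$\operatorname{Var}_Pg_B\le\mathbb E_P(g_B-1)^2\le9\,\mathbb E_P(\sqrt{g_B}-1)^2\le9h_B .$$
Using $\log x\le x-1$,
$$\mathbb E_P[g\log(g/\bar g)]\le\frac{\operatorname{Var}_Pg}{\bar g}\le\tau\min\{9h/\bar g,\,4\}.$$
If $\bar g\ge1/2$, this is at most $18\tau h$. Otherwise (4) gives $h\ge3/8$, so $4\tau\le18\tau h$ as well. Now apply (3). □

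### C.2 The whole episode

*Proof of Theorem 4.2.* We prove (S). Put $x=\sqrt{k\Lambda/K}$ and assume $x\le1/50$, since otherwise the claim is trivial. The detector is well defined by induction on time, because each posterior involves only its earlier decisions.

Let $j^*$ be the first index with $m_j<48k\Lambda$. Since $\Lambda\ge k$, each epoch $j<j^*$ has $\tau_j\le1/(6k)$ and adds fewer than $m_j+k\le2m_j$ labels. At most $K$ labels are therefore assigned.

**Lemma C.1 applies at stage 3.** Given the past and the attacker's choices at step $t$, the cooperative actions are independent. The course of stages 1 and 2 is determined by the actions read in them. Conditioning on that course leaves the unread cooperative actions independent, with their prescribed laws. Thus $Q_B$ has the required form, and stage 2 ensures the bound on the marginals of $w$.

The conditional law of $(C,a_V)$ is
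$$\Pr(\emptyset,a)=g(a)P(a),\qquad \Pr(B,a)=w_B\,(\bar Q_B-4P_B)_+(a_B)\,P_{V\setminus B}(a_{V\setminus B})\quad(B\ne\emptyset).\tag{5}$$

**Information budget.** The schedule $(B_t)_t$ is specified by at most $k$ agent–time pairs, so it takes at most $(eNT/k)^k=e^\Lambda$ values. At stage 3, $I$ is the conditional mutual information between $B_t\cap V$ and $a_V$. It is at most the expected drop in the schedule's conditional entropy at that stage. Other additions to the record do not increase this entropy in expectation. Hence, conditionally on the record at the start of any epoch,
$$\mathbb E\sum I\le\Lambda,\tag{6}$$
where the sum runs over the occurrences of stage 3 in that epoch. For static attacks, the same holds with $\Lambda=k\log(eN/k)$, and we run the detector with this value.

**Epochs are rarely completed.** Condition on the record at the start of an epoch $j<j^*$. An agent labelled at stage 2 belongs to $B_T$ with conditional probability above $\tau_j$. Since $|B_T|\le k$, stage 2 assigns at most $k/\tau_j=m_j/8$ labels in expectation. By Lemma C.1 and (6), stage 3 assigns at most $6k\Lambda\le m_j/8$ in expectation.

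By Markov's inequality, epoch $j\le j^*$ is reached with probability at most $4^{1-j}$. The definition of $j^*$ gives $2^{1-j^*}<192x^2$. So epoch $j^*$ is reached with probability at most $192^2x^4\le x$.

**The perfectly labelled attack.** This attacker maintains a record of its own. At the start of each step, it generates stages 1 and 2 from their conditional laws in the real process. It seizes the agents so labelled and plays the generated actions.

It then draws $C=\emptyset$ with probability $\bar g$, or the pair $(C,a_C)=(B,a_B)$ with probability $w_B(\bar Q_B-4P_B)_+(a_B)$. It seizes $C$ and plays $a_C$. On reaching epoch $j^*$, or a record of real probability zero, it seizes no one further and plays arbitrarily.

This attack never looks at the current cooperative actions and has budget $K$. Its perfect labels are exactly the labels in its record.

**Comparison.** Stop both records on reaching epoch $j^*$. Their transition laws agree everywhere except that $g(a)P(a)$ in (5) becomes $\bar gP(a)$. By the chain rule, Lemma C.1 and (6), the divergence of the real record from the simulated one is at most
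$$\sum_{j<j^*}4^{1-j}\cdot72\tau_j\Lambda\le4608\,x^2 .$$
Pinsker's inequality bounds their total variation distance by $48x$. Unless epoch $j^*$ is reached, the stopped record determines the outcome. The outcome laws are therefore within $49x$. Proposition 3.1 gives (R). □

## D PROOF OF THE LOWER BOUND

Let $\sqrt L=\lceil10^5K^{3/2}\rceil$, $b=\kappa\sqrt L$ and $\epsilon=\eta\sqrt{n/L}$. The positive integer $\kappa$ and the number $\eta\in(0,1)$ are chosen below.

**Perfect labels.** The cooperative majority decides every vote. Only seized agents are expelled, so the condition on the pool size never blocks an expulsion. Each seized agent therefore plays at most one trial on the stand while seized.

A trial with a cooperative agent on the stand has conditional mean zero, because the dealer acts without seeing that agent's uniform action. Thus $X$ stays within $K$ of a mean-zero martingale of variance at most $L$. Since $K\le b/2$, Kolmogorov's inequality applies at level $b/2$, and we obtain
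$$\mathbb EX\ge-K,\qquad\Pr(G)\ge1-4/\kappa^2.\tag{7}$$

**The evasive attack.** Put $d=\lfloor k/2\rfloor$, so that $k/3\le d\le K/2$ and $d+1\le k$. Seize the dealer and a uniformly random set $B$ of $d$ pool agents. They follow their prescriptions except at the play step of a trial.

There, the dealer plays an action to which the stand agent's prescription assigns probability $u\le1/2$. A stand agent in $B$ matches this action with probability $(1-\epsilon)u$. The product has conditional mean $2u-1\le0$ for a cooperative agent, and $2(1-\epsilon)u-1\le-\epsilon$ for an agent in $B$.

Hence $X=Z-A$, where $Z$ is a mean-zero martingale of variance at most $L$ and $A$ is nondecreasing from zero. Until the score freezes, every trial of an agent in $B$ adds at least $\epsilon$ to $A$.

**Attackers avoid expulsion.** Fix any defense, and let $\Pr_B$ be the law of play given $B$. For $i\in B$, the laws $\Pr_B$ and $\Pr_{B\setminus i}$ differ only in the trials of $i$. Each round is such a trial with probability at most $1/n$. Bounding KL by $\chi^2$, each contributes divergence at most $\epsilon^2u/(1-u)\le\epsilon^2$. The total divergence is at most $L\epsilon^2/n=\eta^2$, so
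$$\mathrm{TV}(\Pr\nolimits_B,\Pr\nolimits_{B\setminus i})\le\eta.\tag{8}$$

Let $W_i$ be the event that $G$ holds and $i$ is never expelled. Choose $i$ uniformly from $B$. Given $B\setminus i$, the agent $i$ is uniform among at most $2K$ candidates. In every play, at least $K-d+1\ge K/2$ of these candidates finish in the pool. Using (8) twice,
$$\mathbb E\Pr\nolimits_B(W_i)\ge\mathbb E\Pr\nolimits_{B\setminus i}(W_i)-\eta\ge\tfrac14\,\mathbb E\Pr\nolimits_{B\setminus i}(G)-\eta\ge\tfrac14(\Pr(G)-5\eta).$$

Under $\Pr_B$, each round starts with $i$ in the pool and the score unfrozen with probability at least $\Pr_B(W_i)$. Given such a past, $i$ is called alone with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Therefore $\mathbb EA\ge\frac{\epsilon Ld}{en}\,\mathbb E\Pr_B(W_i)$. As $12\sqrt2\,e<50$ and $\mathbb EA\ge0$,
$$-\frac{\mathbb EX}{b}\ \ge\ \frac{\eta\,k}{50\,\kappa\sqrt K}\,\big(\Pr(G)-5\eta\big).\tag{9}$$

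*Proof of Theorem 5.1(a).* Take $\kappa=10$ and $\eta=1/20$. If $\Pr(G)\ge0.49$, then (9) gives
$$\mathbb ER\le\tfrac12-1.2\cdot10^{-5}\,k/\sqrt K.$$
Suppose instead that $\Pr(G)<0.49$. Since $X\le Z$, the score reaches $+b$ with probability at most $L/b^2=0.01$. It thus reaches $-b$ with probability at least $1/2$. Then $\mathbb EX\le-b/2+\mathbb E|Z|\le-0.4b$, so $\mathbb ER\le0.3$.

By (7), $J_K^{\rm type}(\pi)\ge\frac12-5\cdot10^{-7}/\sqrt K$. The claimed gap follows in both cases. □

*Proof of Theorem 5.1(b).* Take $\kappa=\lceil2/\sqrt\delta\rceil$ and $\eta=\delta/10$. By (7), $J_K^{\rm type}(\pi)\ge1-\delta$. The left side of (9) is at most 1, so under the evasive attack
$$\Pr(G)\le\frac\delta2+\frac{500\,\kappa\sqrt K}{\delta\,k}.$$
This is at most $\delta$ once $k\ge1000\,\kappa\,\delta^{-2}\sqrt K$. □
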